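# Extrapolated Barrier Douglas–Rachford Splitting Converges Linearly on Every Semidefinite Program with a KKT Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rates for operator splitting are usually derived from an error bound, which can fail for semidefinite programs without strict complementarity. We show that no error bound is needed if the iterates are combined with signed weights. Our method takes anchored Douglas–Rachford steps on the barrier penalized problem, with a fixed step size and a prescribed barrier schedule, and returns a linear combination of its iterates with precomputed coefficients. On every conic program over a pointed hyperbolicity cone that has a KKT point, and from every starting point, it reaches KKT error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. Two integer parameters must be chosen suitably, and a residual test removes the need to know them. Without a KKT point, the residual converges linearly to the minimal displacement vector. The corresponding fixed-point results hold for every semialgebraic nonexpansive mapping from almost every starting point. The constants depend on the instance and the starting point, so these are not polynomial-time bounds.

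**Keywords:** conic programming, Douglas–Rachford splitting, Halpern iteration, linear convergence, extrapolation

**Mathematics Subject Classification:** 47H09, 65B05, 65K05, 90C22, 90C25

## 1 Introduction

Let $\mathcal A:\mathbb R^n\to\mathbb R^m$ be a surjective linear operator and $\mathcal K\subseteq\mathbb R^n$ a closed convex cone with dual cone $\mathcal K^*$. We study the pair

$$
\min_x\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\ x\in\mathcal K,\tag{P}
$$

$$
\max_{y,s}\ \langle b,y\rangle\quad\text{s.t.}\quad \mathcal A^*y+s=c,\ s\in\mathcal K^*.\tag{D}
$$

We take $\mathcal K$ to be a pointed hyperbolicity cone. This covers all products of nonnegative orthants, second-order cones and positive semidefinite cones.

Douglas–Rachford splitting (DRS) has cheap iterations, because its only linear system never changes, but it may be slow to reach high accuracy. Lin et al. [17] combine splitting with a barrier. Nie et al. [22] introduce a family of paths on which the DRS residual is proportional to the barrier parameter, and follow them with Newton steps. This requires a new linear system at each iteration, and their local analysis assumes strict complementarity. We ask whether the cheap steps alone can deliver high accuracy at a linear rate, however degenerate the problem is.

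The known linear rates for splitting rest on regularity. Han et al. [13] assume an error bound, and for the plain fixed-point iteration such a bound is also necessary for a uniform linear rate [18]. For semidefinite programming (SDP), local linear rates hold under strict complementarity [9, 14, 15]. Ding and Yang [10] study complementarity selection and global linear convergence for a log-det variant of the primal-dual hybrid gradient method. In general SDP has only Hölder error bounds [28], which give sublinear rates [6], and slow regions of the iteration are analyzed in [16]. In smooth minimization, adaptive long steps give a nearly linear local rate under fourth-order growth [8]. Interior-point and ellipsoid methods need no error bound, but they work with a changing metric. We are not aware of a linear rate for a splitting method with fixed metric and prescribed coefficients on all SDPs with a KKT point.

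Our tool is extrapolation. It is classical for barrier trajectories [11] and for singular endpoints of homotopy paths [20]. Puiseux expansions of SDP central paths are studied in [4, 19], and analytic families of infeasible paths under strict complementarity in [26]. Bach [1] improves polynomial rates of first-order methods by Richardson extrapolation. Extrapolating accurately solved subproblems would use about $\log(1/\varepsilon)$ subproblems, each costing about $\log(1/\varepsilon)$ splitting steps. We instead extrapolate the iterates of a single run, none of which needs to solve a subproblem accurately.

### 1.1 Contributions

1. **Linear convergence without an error bound.** Suppose that (P) and (D) have a KKT point, and fix any starting point. There are an integer $q_0$ and a number $\bar\mu>0$ such that, for every multiple $q$ of $q_0$ and every integer $L\ge2/\bar\mu$, Algorithm 1 reaches KKT error $\varepsilon$ within
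$$216\,qL\,\big(\log_2(1/\varepsilon)+O(1)\big)$$
DRS steps. Slater's condition, strict complementarity, nondegeneracy and uniqueness are not assumed. The algorithm keeps three vectors between steps, and all its coefficients are fixed in advance. Algorithm 2 needs $O(\log(1/\varepsilon))$ steps without knowing $q_0$ or $\bar\mu$.

2. **Analytic structure of paths and iterates.** We prove that an anchored version of the paths of [22] is, apart from a possible pole, jointly analytic in the path label and in $\mu^{1/q_0}$ at $\mu=0$. From this we derive expansions of the iterates with constants independent of the order. The idea of an approximately invariant slow curve comes from singular perturbation theory [2, 21]. In our setting both contraction and smoothness may be lost at $\mu=0$, and the family of paths supplies coordinates that overcome this.

3. **Problems without solutions and other splittings.** With a slower schedule, the residual converges linearly to the minimal displacement vector even if no KKT point exists. The fixed-point results also hold for every semialgebraic nonexpansive mapping, for all starting points outside a proper algebraic subset.

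We give no bounds on $q_0$ and $1/\bar\mu$, which depend on the instance and the starting point. The result concerns the attainable rate, and we make no claim of practical speed.

### 1.2 Organization

Section 2 describes the algorithm. Section 3 proves that the paths are analytic, and Section 4 proves linear convergence. Section 5 discusses the need for signed weights and the required precision. Section 6 concludes.

### 1.3 Notation

We write $\mathcal A^\dagger=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$ and $\mathcal P=\mathcal A^\dagger\mathcal A$. The identity is $\mathcal I$ and the projection onto $\mathcal K$ is $\Pi_{\mathcal K}$. The symbol $\|\cdot\|$ denotes the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and the induced operator norm. A mapping is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

We use two standard facts [5]. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic curve $f$ on $(0,1]$ has a Puiseux expansion: for some integer $q\ge1$ and all small $t>0$, $f(t^q)$ is a convergent Laurent series with finitely many negative powers.

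## 2 An extrapolation algorithm based on the DRS mapping

### 2.1 Splitting with a barrier

**Assumption 1** *The cone $\mathcal K$ contains no line and is the closed hyperbolicity cone of a homogeneous hyperbolic polynomial $p$ that is positive on $\operatorname{int}\mathcal K$. The barrier is $g=-\omega\log p$ on $\operatorname{int}\mathcal K$ and $+\infty$ elsewhere, with $\omega>0$. We put $\nu=\omega\deg p$.*

For SDP one takes $p=\det$. We use the following properties [27]. The polynomial $p$ vanishes on the boundary of $\mathcal K$. For $x\in\operatorname{int}\mathcal K$ and $h\in\mathbb R^n$,

$$
p(x+th)=p(x)\prod_{i=1}^{\deg p}(1+t\lambda_i)\tag{1}
$$

with real $\lambda_i$, which are all nonnegative exactly when $h\in\mathcal K$. Hence $\langle\nabla g(x),h\rangle=-\omega\sum\lambda_i$ and $\langle h,\nabla^2g(x)h\rangle=\omega\sum\lambda_i^2$. In particular, $-\nabla g(x)\in\mathcal K^*$, $\langle\nabla g(x),x\rangle=-\nu$ and $\nabla^2g(x)\succ0$.

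Fix any step size $\gamma>0$. Let $R_\mu=2\operatorname{prox}_{\gamma\mu g}-\mathcal I$ for $\mu>0$ and $R_0=2\Pi_{\mathcal K}-\mathcal I$. The DRS mapping of [22] and its residual are

$$
T_\mu(z)=\tfrac12\big(z+UR_\mu(z)+u_0\big),\qquad F(z,\mu)=z-T_\mu(z),\tag{2}
$$

where $U=\mathcal I-2\mathcal P$ is orthogonal and $u_0=2\mathcal A^\dagger b-2\gamma(\mathcal I-\mathcal P)c$. We write $\bar F=F(\cdot,0)$.

### 2.2 The residual and the KKT error

To a pair $(z,\mu)$ we associate

$$
x=\tfrac12\big(z+R_\mu(z)\big),\qquad s=(x-z)/\gamma,\qquad y=(\mathcal A\mathcal A^*)^{-1}\mathcal A(c-s).\tag{3}
$$

**Lemma 1** *Under Assumption 1, for all $z,z'$ and $\mu\ge0$ we have $x\in\mathcal K$, $s\in\mathcal K^*$, $\langle x,s\rangle=\nu\mu$ and*

$$
F(z,\mu)=\mathcal A^\dagger(\mathcal Ax-b)-\gamma(\mathcal A^*y+s-c),\tag{4}
$$

$$
\|R_\mu(z)-R_0(z')\|^2\le\|z-z'\|^2+4\gamma\nu\mu.\tag{5}
$$

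*The two terms in (4) are orthogonal. The roots of $\bar F$ are the points $x-\gamma s$ with $(x,y,s)$ a KKT point.*

*Proof* For $\mu>0$ the proximal optimality condition is $s=-\mu\nabla g(x)$. For $\mu=0$, $z=x-\gamma s$ is the Moreau decomposition. This gives the first three claims. Substituting $z=x-\gamma s$ and $R_\mu(z)=x+\gamma s$ in (2) gives (4), since $\mathcal A^*y+s-c=(\mathcal I-\mathcal P)(s-c)$. The orthogonality and the description of the roots follow.

If $(x',s')$ corresponds to $(z',0)$, then
$$\|R_\mu(z)-R_0(z')\|^2-\|z-z'\|^2=4\gamma\langle x-x',s-s'\rangle\le4\gamma\langle x,s\rangle,$$
which is (5). ∎

Most of the analysis uses only the following property, with $F(z,\mu)=z-T_\mu(z)$ as before.

**Assumption 2** *The mappings $T_\mu:\mathbb R^n\to\mathbb R^n$, $0\le\mu\le1$, are nonexpansive, and for some $\kappa\ge0$,*

$$
\|T_\mu(z)-T_0(z')\|^2\le\|z-z'\|^2+\kappa\mu\qquad\text{for all }z,z',\mu.\tag{6}
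$$

By (5) and convexity of $\|\cdot\|^2$, the mapping (2) satisfies this with $\kappa=2\gamma\nu$. A single nonexpansive mapping $T_\mu\equiv T$ satisfies it with $\kappa=0$. Assumption 2 is in force from now on.

### 2.3 A family of anchored paths

Fix a starting point $z^0$. Following Halpern [12], we also use it as an anchor:

$$
G(z,\mu)=\mu z^0+(1-\mu)T_\mu(z),\qquad z^{k+1}=G(z^k,\mu_k).\tag{7}
$$

For $\mu\in(0,1]$ the mapping $G(\cdot,\mu)$ is a contraction with factor $1-\mu$. So for each $r\in\mathbb R^n$ there is a unique solution $z=\Xi(\mu,r)$ of

$$
z-G(z,\mu)=\mu r,\qquad\text{equivalently}\qquad(1-\mu)F(z,\mu)=\mu(z^0+r-z).\tag{8}
$$

The curves $\Xi(\cdot,r)$ are the paths of [22] with an anchor added. For $T_\mu\equiv T$ they are Browder's approximating curves [7]. We write $\zeta(\mu)=\Xi(\mu,0)$.

**Lemma 2** *Let $\beta=\|\bar F(z^0)\|+\sqrt\kappa$.*

*(i) $\Xi(\mu,\cdot)$ is nonexpansive.*

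*(ii) $\|\zeta(\mu)-z^0\|\le\beta/\mu$. If $\mu_k\in(0,1]$ is nonincreasing, then $\|z^k-z^0\|\le\beta/\mu_k$.*

*(iii) If $\bar F(\bar z)=0$, then $\|\zeta(\mu)-\bar z\|^2\le\|z^0-\bar z\|^2+\kappa$.*

*Proof* Solutions of (8) for $r$ and $r'$ satisfy $\|z-z'\|\le(1-\mu)\|z-z'\|+\mu\|r-r'\|$, which gives (i). Since $\|G(z,\mu)-z^0\|\le(1-\mu)(\|z-z^0\|+\beta)$, the ball of radius $\beta/\mu$ around $z^0$ is invariant under $G(\cdot,\mu)$. This gives (ii). Finally, (6) yields
$$\|\zeta-\bar z\|^2\le\mu\|z^0-\bar z\|^2+(1-\mu)\big(\|\zeta-\bar z\|^2+\kappa\mu\big),$$
and (iii) follows. ∎

**Definition 1** The anchor $z^0$ is *regular with index $q_0$* if there are vectors $\pi_j$ and a convergent real power series $\Psi(t,r)$ such that

$$
\Xi(t^{q_0},r)=\pi(t)+\Psi(t,r),\qquad\pi(t)=\sum_{j=1}^{q_0}\pi_jt^{-j},\tag{9}
$$

for all $(t,r)$ in a neighborhood of $(0,0)$ with $t>0$.

If $\bar F$ has a root, then $\pi=0$ by Lemma 2(iii).

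### 2.4 The schedule and the weights

The algorithm has an exponent $\ell\in\{1,3\}$, positive integers $q$ and $L$, and an integer accuracy level $d\ge2$. We call $\ell$ *admissible* if $\ell=3$, or if $\ell=1$ and $\bar F$ has a root. Set

$$
N=3qd,\qquad\mu_k=\Big(1+\frac k{36N}\Big)^{-1/\ell},\qquad\hat\mu=\frac{2^{-d}}L,\qquad k_i=36\big(L^\ell(N+i)-N\big)\tag{10}
$$

for $i=1,\dots,N$. Then $\mu_{k_i}=L^{-1}(1+i/N)^{-1/\ell}$. The run never uses a barrier parameter below $1/(2L)$, although the target $\hat\mu$ is exponentially small.

Put
$$\theta_i=(L\mu_{k_i}/2)^{1/q},\qquad\hat\theta=(L\hat\mu/2)^{1/q},\qquad B_j(\theta)=\frac{\theta-\theta_j}{1-\theta_j\theta},$$
so that $0<\hat\theta<4^{-1/q}\le\theta_i\le2^{-1/q}$. The weights are

$$
w_i=\frac{1-\theta_i^2}{1-\theta_i\hat\theta}\prod_{j\ne i}\frac{B_j(\hat\theta)}{B_j(\theta_i)}.\tag{11}
$$

They depend only on $\ell$, $q$ and $d$. Formulas of this kind are classical in the recovery of bounded analytic functions [23].

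**Algorithm 1** Extrapolated anchored DRS

**Require:** $z^0$, $\ell$, $q$, $L$, $d$.

1. Set $\hat z=z^0$.
2. For $k=0,\dots,k_N-1$:
   - compute $z^{k+1}=\mu_kz^0+(1-\mu_k)T_{\mu_k}(z^k)$;
   - if $k+1=k_i$ for some $i$, add $(\mu_{k_i}/\hat\mu)\,w_i\,(z^{k_i}-z^0)$ to $\hat z$.
3. Return $(\hat z,\hat\mu)$.

The number of steps is $k_N<216\,qL^\ell d$.

**Lemma 3** *We have $\sum_i|w_i|\le2^{8N}$. If $f$ is a vector-valued polynomial with $\|f\|\le C$ on the closed complex unit disc, then*

$$
\Big\|f(\hat\theta)-\sum_{i=1}^Nw_if(\theta_i)\Big\|\le2qC\,8^{-d}.\tag{12}
$$

*Proof* Let $B=\prod_jB_j$. Since $B_i'(\theta_i)=1/(1-\theta_i^2)$, the residue theorem gives
$$f(\hat\theta)-\sum_iw_if(\theta_i)=\frac{B(\hat\theta)}{2\pi\mathrm i}\oint_{|\theta|=1}\frac{f(\theta)\,\mathrm d\theta}{B(\theta)(\theta-\hat\theta)}.$$
On the circle, $|B|=1$ and $|\theta-\hat\theta|\ge1-2^{-1/q}\ge1/(2q)$. Also $|B_j(\hat\theta)|\le\theta_j\le2^{-1/q}$, so $|B(\hat\theta)|\le8^{-d}$. This proves (12).

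Write $\theta_i=e^{-\sigma_i}$. Then $\sigma_i\le(\ln4)/q$ and $|\sigma_i-\sigma_j|\ge|i-j|/(6Nq)$. As $\sinh((\ln4)/q)\le2/q$,
$$|B_j(\theta_i)|=\frac{\sinh(|\sigma_i-\sigma_j|/2)}{\sinh((\sigma_i+\sigma_j)/2)}\ge\frac{|i-j|}{24N}.$$
The first factor in (11) is at most one. Hence
$$\sum_i|w_i|\le\sum_{i=1}^N\frac{(24N)^{N-1}}{(i-1)!\,(N-i)!}=\frac{(48N)^{N-1}}{(N-1)!}\le(48e)^N\le2^{8N}.\qquad∎$$

## 3 Analyticity of the paths

### 3.1 The barrier mapping

Each individual path has a Puiseux expansion. Regularity asks for more, namely one expansion valid on a fixed neighborhood of $r=0$. The barrier provides the required uniformity.

**Lemma 4** *Let $T_\mu$ be given by (2) under Assumption 1. For $0<\mu\le1/2$, the mappings $r\mapsto\Xi(\mu,r)-\zeta(\mu)$ extend holomorphically to a complex ball around $0$. The radius of the ball and a bound for the extensions can be chosen independently of $\mu$.*

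*Proof* Let $x=\operatorname{prox}_{\gamma\mu g}(\zeta(\mu))$, $H=\nabla^2g(x)$ and $p_x(\xi)=p(x+H^{-1/2}\xi)/p(x)$. By (1), $|p_x|\le(1+\omega^{-1/2})^{\deg p}$ on the real unit ball. The polynomials $p_x$ therefore have uniformly bounded coefficients, and $|p_x-1|\le1/2$ on a complex ball independent of $x$. On that ball,
$$E(\xi):=H^{-1/2}\big(\nabla g(x+H^{-1/2}\xi)-\nabla g(x)\big)-\xi=-\omega\frac{\nabla p_x(\xi)}{p_x(\xi)}+\omega\nabla p_x(0)-\xi$$
is holomorphic and uniformly bounded, with $E(0)=0$ and $E'(0)=0$. Cauchy's estimates give $\delta>0$, independent of $\mu$, such that $\|E'(\xi)\|\le1/2$ for $\|\xi\|\le\delta$. For real $\xi$ in this ball, $x+H^{-1/2}\xi\in\operatorname{int}\mathcal K$, because $p_x$ has no zero there.

When the proximal point moves from $x$ to $x+H^{-1/2}\xi$, the points $z$ and $R_\mu(z)$ move by

$$
u=H^{-1/2}\xi+\gamma\mu H^{1/2}(\xi+E),\qquad u'=H^{-1/2}\xi-\gamma\mu H^{1/2}(\xi+E),\tag{13}
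$$

where $E=E(\xi)$. Equation (8) becomes

$$
u=\mu r+\tfrac{1-\mu}2(u+Uu').\tag{14}
$$

For the moment regard $E\in\mathbb C^n$ as a free vector, so that (13)–(14) is a square linear system for $\xi$. Convexity and $\|U\|\le1$ give
$$\mu\|u\|^2+\tfrac{1-\mu}2\big(\|u\|^2-\|u'\|^2\big)\le\mu\|r\|^2.$$
Moreover,
$$\|u\|^2-\|u'\|^2=4\gamma\mu\operatorname{Re}\langle\xi,\xi+E\rangle\ge2\gamma\mu\big(\|\xi\|^2-\|E\|^2\big).$$
Combining these and dividing by $\mu$, we obtain

$$
\|u\|^2+\gamma(1-\mu)\|\xi\|^2\le\|r\|^2+\gamma(1-\mu)\|E\|^2.\tag{15}
$$

Thus the system is nonsingular. Its solution is $\xi=W_1r+W_2E$, with real matrices satisfying $\|W_1\|\le\sqrt{2/\gamma}$ and $\|W_2\|\le1$.

For $\|r\|\le\delta\sqrt{\gamma/8}$, the mapping $\xi\mapsto W_1r+W_2E(\xi)$ sends the ball $\|\xi\|\le\delta$ into itself and has Lipschitz constant $1/2$. Its fixed point is a uniform limit of holomorphic functions of $r$, and is real for real $r$. The corresponding $u$ extends $\Xi(\mu,r)-\zeta(\mu)$ and is uniformly bounded by (15). ∎

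**Theorem 1** *Let $T_\mu$ be given by (2) under Assumption 1. Then every anchor $z^0$ is regular. No feasibility assumption on (P) or (D) is needed.*

*Proof* The point $z=\Xi(\mu,r)$ and its proximal point $x$ form the unique solution with $x\in\operatorname{int}\mathcal K$ of the polynomial system

$$
p(x)(z-x)+\gamma\omega\mu\nabla p(x)=0,\qquad z-\mu(z^0+r)-\tfrac{1-\mu}2\big(z+U(2x-z)+u_0\big)=0.\tag{16}
$$

For $r=0$ and $\mu\le1/2$, its Jacobian in $(x,z)$ is nonsingular. Indeed, a kernel vector solves (13)–(14) with $r=E=0$, and so vanishes by (15). The solution for $r=0$ is semialgebraic in $\mu$. For some $q_0$ it is therefore a convergent Laurent series $X(t)$ in $t=\mu^{1/q_0}$.

We first obtain analyticity on a region that shrinks with $t$, by the scaling used in Tougeron's implicit function theorem [29]. Substitute $(x,z)=X(t)+h$ and $\mu=t^{q_0}$ in (16), and multiply by a large power of $t$. The result is a system $\Phi(h,t,r)=0$, polynomial in $(h,r)$ with coefficients holomorphic at $t=0$, and $\Phi(0,t,0)=0$. Let $J(t)=\partial_h\Phi(0,t,0)$, and choose an integer $\sigma\ge0$ such that $t^\sigma J(t)^{-1}$ is holomorphic.

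Every monomial of $\Phi-Jh$ contains $r$ or is at least quadratic in $h$. Hence
$$\Phi(t^{\sigma+1}\chi,\,t,\,t^{2\sigma+2}\rho)=t^{\sigma+1}J(t)\big(\chi+tQ(\chi,t,\rho)\big),$$
with $Q$ holomorphic and $Q(0,t,0)=0$. By the implicit function theorem, $\chi+tQ=0$ has a holomorphic solution $\chi(t,\rho)$ with $\chi(t,0)=0$. Choose $\tau_1\in(0,1/2]$ so that $\chi$ is holomorphic and $\|\chi\|\le1$ near the closed polydisc $|t|,|\rho_i|\le\tau_1$.

Fix a real $t\in(0,\tau_1]$. By local uniqueness, $X(t)+t^{\sigma+1}\chi(t,t^{-2\sigma-2}r)$ is the solution of (16) described above for all sufficiently small real $r$. Consequently, for $|\alpha|\ge1$, the Taylor coefficient
$$c_\alpha(t)=\partial_r^\alpha\Xi(t^{q_0},0)/\alpha!$$
extends meromorphically to $|t|\le\tau_1$, with at most a pole at $0$. Cauchy's estimates give

$$
\|c_\alpha(t)\|\le\tau_1^{-(2\sigma+3)|\alpha|}\qquad\text{for }|t|=\tau_1.\tag{17}
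$$

By Lemma 4, $c_\alpha(t)$ stays bounded as $t\downarrow0$, so it has no pole. The maximum principle now extends (17) to the whole disc. Therefore $\sum_{|\alpha|\ge1}c_\alpha(t)r^\alpha$ is holomorphic near $(0,0)$. By Lemma 4 again, it equals $\Xi(t^{q_0},r)-\zeta(t^{q_0})$ for small $t>0$ and all real $r$ in a fixed ball.

Finally, the pole of $\zeta(t^{q_0})$ has order at most $q_0$ by Lemma 2(ii). This gives (9). ∎

### 3.2 General semialgebraic mappings

Without a barrier the mapping may be nonsmooth along a path. A generic anchor is still regular.

**Theorem 2** *Let $T_\mu\equiv T$ be semialgebraic and nonexpansive. There is a nonzero polynomial on $\mathbb R^n$ such that every anchor outside its zero set is regular.*

*Proof* Let $f(w,\mu)$ be one coordinate of the solution of $z=\mu w+(1-\mu)T(z)$. It is continuous and semialgebraic on $\mathbb R^n\times(0,1]$, and $f(z^0+r,\mu)$ is a coordinate of $\Xi(\mu,r)$. Choose a nonzero squarefree polynomial $Q(w,\mu,\lambda)$ vanishing on the graph of $f$. Its degree $k$ in $\lambda$ is positive. Write the product of its leading coefficient and its discriminant with respect to $\lambda$ as $\mu^\sigma\Delta(w,\mu)$, where $\Delta(\cdot,0)\not\equiv0$.

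Suppose $\Delta(z^0,0)\ne0$, and take a complex polydisc $D\times D'$ around $(z^0,0)$ on whose closure $\Delta$ has no zero. The $k$ roots of $Q$ form an unramified covering of $D\times(D'\setminus\{0\})$, whose fundamental group is cyclic. After the substitution $\mu=t^{q_0}$, with $q_0$ any multiple of $k!$, they become single-valued holomorphic functions. The leading coefficient of $Q$ is a power of $\mu$ times a nonvanishing function, so the roots grow at most polynomially in $1/|t|$. Each root thus has an expansion $\sum_jf_j(w)t^j$ with finitely many negative powers.

By continuity and connectedness, $f(w,t^{q_0})$ equals one of these roots for real $w\in D$ and small $t>0$. Lemma 2(i) shows that $f_j$ is constant for $j<0$. Lemma 2(ii) then shows that $f_j=0$ for $j<-q_0$. To finish, take a common $q_0$ for all coordinates and multiply the corresponding polynomials $\Delta(\cdot,0)$. ∎

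This argument is the semialgebraic case of the Puiseux theorem with parameters [25].

### 3.3 The end of the paths

**Lemma 5** *Let $z^0$ be regular with index $q_0$, and put $v=-\pi_{q_0}$. Then $v$ is the unique element of least norm in the closure of the range of $\bar F$, and*

$$
\langle\bar F(z),v\rangle\ge\|v\|^2\qquad\text{for all }z.\tag{18}
$$

*There is a constant $C$ such that, for $0<\mu\le1/2$ and $\|r\|\le1$,*

$$
\|F(\Xi(\mu,r),\mu)-v\|\le C\mu^{1/q_0}.\tag{19}
$$

*If $\bar F$ has a root, then $z^*=\Psi(0,0)$ is a root, and*

$$
\|F(\Xi(\mu,r),\mu)\|\le C\mu,\qquad\|\Xi(\mu,r)-z^*\|\le\|r\|+C\mu^{1/q_0}.\tag{20}
$$

*Proof* By (9) and Lemma 2, $\mu\,\Xi(\mu,r)=-v+O(\mu^{1/q_0})$ uniformly in the stated range. Inserting this in (8) gives (19). By (6), $\|F(z,\mu)-\bar F(z)\|\le\sqrt{\kappa\mu}$, so $v$ lies in the closure of the range of $\bar F$.

Expanding (6) gives
$$2\langle F(\zeta(\mu),\mu)-\bar F(z),\ \zeta(\mu)-z\rangle\ge-\kappa\mu.$$
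Multiplying by $\mu$ and letting $\mu\downarrow0$ proves (18). Every $v'$ in the closure of the range therefore satisfies $\|v'-v\|^2\le\|v'\|^2-\|v\|^2$.

If $\bar F$ has a root, then $\pi=0$ and $\zeta(\mu)=z^*+O(\mu^{1/q_0})$. Now (8) and Lemma 2(i) give (20). Taking $r=0$ and letting $\mu\downarrow0$ gives $\bar F(z^*)=0$. ∎

The vector $v$ is the *minimal displacement vector* of $T_0$.

## 4 Linear convergence analysis

### 4.1 An expansion of the iterates

The iterates lag behind $\zeta(\mu_k)$ by far more than the accuracy we seek. We show that the lag has an expansion in the same variable as the path, so that extrapolation removes it as well. The starting point is the exact identity
$$z^k=\Xi\big(\mu_k,\ (z^k-z^{k+1})/\mu_k\big).$$

**Theorem 3** *Let $z^0$ be regular with index $q_0$, and let $\ell$ be admissible. There are $\bar\mu\in(0,1/2]$ and $C_1>0$ with the following property. For every integer $M\ge1$, let $z^k$ be generated by (7) with $\mu_k=(1+k/(4M))^{-1/\ell}$. Then there is a Laurent polynomial $Z$ such that:*

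*(i) $t^{q_0}(Z(t)-z^0)$ is a polynomial, bounded by $C_1$ on the complex disc $|t|^{q_0}\le\bar\mu$.*

*(ii) $\|z^k-Z(\mu_k^{1/q_0})\|\le C_1(\mu_k/\bar\mu)^M$ whenever $\mu_k\le\bar\mu$.*

*(iii) For each $\mu\in(0,\bar\mu]$ there is a vector $r$ with*
$$\|Z(\mu^{1/q_0})-\Xi(\mu,r)\|\le C_1(\mu/\bar\mu)^M,\qquad\|r\|\le(\mu/\bar\mu)^{1/q_0}.$$
*If $\ell=3$, then $\|r\|\le\mu/\bar\mu$.*

The essential point is that $\bar\mu$ and $C_1$ do not depend on $M$.

*Proof* **Step 1: choice of the radii.** Write
$$\Psi(t,r)=\Psi_0+Sr+\sum\Psi_{j\alpha}t^jr^\alpha,$$
where the sum is over the indices with $j\ge1$ or $|\alpha|\ge2$. Lemma 2(i) implies $\|S\|\le1$. Let $\psi(\tau,\varrho)=\sum\|\Psi_{j\alpha}\|\tau^j\varrho^{|\alpha|}$, summed over the same indices. Since $\psi(0,\varrho)=O(\varrho^2)$, we can choose first $\varrho\in(0,1]$ and then $\tau>0$ such that (9) holds for $0<t\le\tau$ and $\|r\|\le\varrho$, and

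$$
\psi(\tau,\varrho)\le\frac\varrho4,\qquad\partial_\varrho\psi(\tau,\varrho)\le\frac14,\qquad\bar\mu:=\tau^{q_0}\le\frac12,\qquad\bar\mu\sum_j\|\pi_j\|\le\frac\varrho4.\tag{21}
$$

For a Laurent series $f=\sum f_jt^j$, put $\|f\|_\tau=\sum\|f_j\|\tau^j$. This norm is submultiplicative on scalar series. Let $\mathcal B$ be the complete metric space of real series $r=\sum_{j\ge1}r_jt^j$ with $\|r\|_\tau\le\varrho$. Estimating term by term, we obtain for $r,r'\in\mathcal B$

$$
\|\Psi(\cdot,r)-\Psi_0\|_\tau\le\tfrac54\varrho,\qquad\|\Psi(\cdot,r)-\Psi(\cdot,r')\|_\tau\le\tfrac54\|r-r'\|_\tau.\tag{22}
$$

**Step 2: the difference operator.** The numbers $t_k=\mu_k^{1/q_0}$ satisfy $t_{k+1}=\phi(t_k)$, where
$$\phi(t)=t\Big(1+\frac{t^{\ell q_0}}{4M}\Big)^{-1/(\ell q_0)}.$$
Define $\mathcal Df=t^{-q_0}(f-f\circ\phi)$. On monomials,

$$
\mathcal Dt^j=t^{j-q_0}\bigg[1-\Big(1+\frac{t^{\ell q_0}}{4M}\Big)^{-j/(\ell q_0)}\bigg].\tag{23}
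$$

Thus $\mathcal D$ annihilates constants, and $\mathcal Dt^j$ contains only exponents of at least $j+(\ell-1)q_0$.

For $|\sigma|\le2M$, the Taylor coefficients of $(1+x)^{-\sigma}$ are dominated in absolute value by those of $(1-x)^{-2M}$. For $|j|\le2Mq_0$, Bernoulli's inequality therefore bounds the norm of the bracket in (23) by
$$\Big(1-\frac{\bar\mu^\ell}{4M}\Big)^{-2M}-1\le\frac1{1-\bar\mu^\ell/2}-1\le\frac23\bar\mu^\ell.$$
Hence, for Laurent polynomials with exponents in $[-q_0,2Mq_0]$,

$$
\|\mathcal Df\|_\tau\le\tfrac23\bar\mu^{\ell-1}\|f\|_\tau.\tag{24}
$$

If $\ell=1$, then $\pi=0$. If $\ell=3$, then $\mathcal D\pi$ has only exponents of at least $q_0$, and (21) and (24) give $\|\mathcal D\pi\|_\tau\le\varrho/6$.

**Step 3: an almost invariant curve.** Let $[f]$ denote the truncation of $f$ to exponents below $(M+1)q_0$. Define
$$\Lambda(r)=\mathcal D\big(\pi+[\Psi(\cdot,r)]\big),\qquad r\in\mathcal B.$$
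The series $\Lambda(r)$ has only positive exponents. Since $M+1\le2M$, (22) and (24) give
$$\|\Lambda(r)\|_\tau\le\tfrac16\varrho+\tfrac23\cdot\tfrac54\varrho=\varrho,\qquad\|\Lambda(r)-\Lambda(r')\|_\tau\le\tfrac56\|r-r'\|_\tau.$$
So $\Lambda$ has a fixed point $r\in\mathcal B$. Set
$$Z=\pi+[\Psi(\cdot,r)],\qquad Y(t)=\Xi(t^{q_0},r(t)).$$
By (22), statement (i) holds with the bound $C_0=\sum_j\|\pi_j\|+\|\Psi_0-z^0\|+5/4$. For $0<t\le\tau$ and $\mu=t^{q_0}$, the discarded tail satisfies

$$
\|Y(t)-Z(t)\|\le\tfrac54(\mu/\bar\mu)^{M+1}.\tag{25}
$$

Also $\|r(t)\|\le t/\tau$. If $\ell=3$, then $r=\mathcal DZ$ has only exponents of at least $q_0$, so $\|r(t)\|\le(t/\tau)^{q_0}$. This proves (iii).

By (8) and $r=\mathcal DZ$,
$$G(Y(t),\mu)=Y(t)-\mu r(t)=Y(t)-Z(t)+Z(\phi(t)).$$
As $G(\cdot,\mu)$ is nonexpansive, (25) yields

$$
\|G(Z(t),\mu)-Z(\phi(t))\|\le\tfrac52(\mu/\bar\mu)^{M+1}.\tag{26}
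$$

**Step 4: the iterates follow the curve.** Let $k_*\ge1$ be the first index with $\mu_{k_*}\le\bar\mu$. For $k\ge k_*$ put $e_k=\|z^k-Z(t_k)\|$. By contraction and (26),

$$
e_{k+1}\le(1-\mu_k)e_k+\frac{5\mu_k}{2\bar\mu}\Big(\frac{\mu_k}{\bar\mu}\Big)^M.\tag{27}
$$

For every $k\ge0$ the schedule satisfies

$$
\Big(\frac{\mu_{k+1}}{\mu_k}\Big)^M=\Big(1+\frac{\mu_k^\ell}{4M}\Big)^{-M/\ell}\ge1-\frac{\mu_k}4.\tag{28}
$$

In particular, $\mu_{k_*}/\bar\mu\ge(\mu_{k_*}/\bar\mu)^M\ge3/4$. Lemma 2(ii) and statement (i) give $e_{k_*}\le4(\beta+C_0)/(3\bar\mu)$.

Take $C_1=4(\beta+C_0)/\bar\mu$. Then (ii) holds at $k_*$, and $5/(2\bar\mu)\le3C_1/4$. If (ii) holds at $k$, then (27) and (28) give
$$e_{k+1}\le C_1\Big(1-\frac{\mu_k}4\Big)\Big(\frac{\mu_k}{\bar\mu}\Big)^M\le C_1\Big(\frac{\mu_{k+1}}{\bar\mu}\Big)^M.$$
Statement (ii) follows by induction. ∎

### 4.2 Linear convergence

By Theorems 1 and 2, the next two theorems apply to the barrier mapping (2) with every anchor, and to any semialgebraic nonexpansive mapping with almost every anchor.

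**Theorem 4** (Linear convergence) *Let $z^0$ be regular with index $q_0$, let $\ell$ be admissible, and let $\bar\mu$ be as in Theorem 3. Fix a multiple $q$ of $q_0$ and an integer $L\ge2/\bar\mu$. There is a constant $C$, independent of $d$, such that Algorithm 1 returns in fewer than $216\,qL^\ell d$ steps a pair with*
$$\|F(\hat z,\hat\mu)-v\|\le C\,2^{-d/q_0}.$$
*If $\bar F$ has a root, then*
$$\|F(\hat z,\hat\mu)\|\le C\,2^{-d},\qquad\|\hat z-z^*\|\le C\,2^{-d/q_0}.$$

*Proof* The schedule (10) is that of Theorem 3 with $M=9N$. Define
$$f(\theta)=t^{q_0}\big(Z(t)-z^0\big),\qquad t=(2/L)^{1/q_0}\theta^{q/q_0}.$$
Since $2/L\le\bar\mu$, this is a polynomial in $\theta$ bounded by $C_1$ on the unit disc. The points $\theta_i$ and $\hat\theta$ correspond to $t^{q_0}=\mu_{k_i}$ and $t^{q_0}=\hat\mu$. Dividing (12) by $\hat\mu$ gives
$$\Big\|Z(\hat\mu^{1/q_0})-z^0-\sum_i\frac{\mu_{k_i}}{\hat\mu}w_i\big(Z(\mu_{k_i}^{1/q_0})-z^0\big)\Big\|\le2qLC_14^{-d}.$$

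We have $\mu_{k_i}\le\bar\mu/2$ and $\mu_{k_i}/\hat\mu\le2^d$. By Theorem 3(ii) and Lemma 3, replacing each $Z(\mu_{k_i}^{1/q_0})$ by $z^{k_i}$ changes the sum by at most
$$2^d\cdot2^{8N}\cdot C_12^{-9N}\le C_14^{-d}.$$
Theorem 3(iii) at $\hat\mu$ contributes at most another $C_14^{-d}$. Altogether, there is a vector $r$ with

$$
\|\hat z-\Xi(\hat\mu,r)\|\le4qLC_14^{-d},\qquad\|r\|\le\begin{cases}2^{-d/q_0},&\ell=1,\\2^{-d},&\ell=3.\end{cases}\tag{29}
$$

Since $F(\cdot,\hat\mu)$ is $2$-Lipschitz, Lemma 5 gives the claims. ∎

### 4.3 Removing the parameters

By (8), one extra evaluation of $G$ reveals which path a candidate lies on. This gives a stopping test.

**Algorithm 2** Extrapolation without instance parameters

**Require:** $z^0$ and an integer $d\ge1$.

1. For $j=1,2,\dots$:
   - run Algorithm 1 from $z^0$ with $\ell=3$, $q=L=j!$ and accuracy level $d+j^2$;
   - if $\|\hat z-G(\hat z,\hat\mu)\|\le\hat\mu^{3/2}$, return $(\hat z,\hat\mu)$.

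**Theorem 5** *Let $z^0$ be regular with index $q_0$. There is a constant $C$, independent of $d$, such that Algorithm 2 stops after at most $Cd$ evaluations of the mappings $T_\mu$. Its output satisfies $\hat\mu\le2^{-d}$ and*
$$\|F(\hat z,\hat\mu)-v\|\le C\,2^{-d/q_0}.$$
*If $\bar F$ has a root, then*
$$\|F(\hat z,\hat\mu)\|\le C\,2^{-d},\qquad\|\hat z-z^*\|\le C\,2^{-d/(2q_0)}.$$

*Proof* A pair that passes the test satisfies $\hat z=\Xi(\hat\mu,r)$ with $\|r\|\le\hat\mu^{1/2}$. Lemma 5 then gives the estimates, whichever trial produced the pair.

Take $\bar\mu$ and $C_1$ from Theorem 3 with $\ell=3$. Choose $j_0$ so large that $q_0$ divides $j_0!$, $j_0!\ge2/\bar\mu$, and
$$2^{j_0^2/2}\ge(8C_1+1)(j_0!)^{7/2}.$$
If trial $j_0$ is reached, put $d'=d+j_0^2$. Then (8) and (29) give
$$\|\hat z-G(\hat z,\hat\mu)\|\le\big(8C_1(j_0!)^2+1\big)4^{-d'}\le\big(2^{-d'}/j_0!\big)^{3/2}=\hat\mu^{3/2}.$$
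So the algorithm stops by trial $j_0$, which is independent of $d$. The number of evaluations is at most $\sum_{j\le j_0}216(j!)^4(d+j^2)=O(d)$. ∎

Running Algorithm 2 for $d=1,2,4,\dots$ and keeping the latest output gives R-linear convergence in the total number of evaluations.

**Remark 1** The test can be omitted at an arbitrarily small asymptotic price. Run Algorithm 1 with $\ell=3$ and $q=L=j(d)!$, where $j(d)\to\infty$ as slowly as desired and $(j(d)!)^2\le2^d$. By (29), the estimates of Theorem 4 hold for all large $d$, at a cost of at most $216(j(d)!)^4d$ steps. The coefficients of this method are the same for all instances.

We now return to (P) and (D). The *KKT error* of a triple $(x,y,s)$ with $x\in\mathcal K$ and $s\in\mathcal K^*$ is
$$\max\big\{\|\mathcal Ax-b\|,\ \|\mathcal A^*y+s-c\|,\ |\langle c,x\rangle-\langle b,y\rangle|\big\}.$$

**Corollary 1** *Let Assumption 1 hold, and let $\gamma>0$ and $z^0$ be arbitrary. Apply to (2) either Algorithm 2, or Algorithm 1 with parameters as in Theorem 4. Recover $(x,y,s)$ from the output by (3).*

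*(i) If a KKT point exists, then the KKT error is $O(2^{-d})$ after $O(d)$ DRS steps, and $(x,y,s)$ is within $O(2^{-d/(2q_0)})$ of a fixed KKT point.*

*(ii) In all cases, the two residual terms in (4) converge to $\mathcal Pv$ and $(\mathcal I-\mathcal P)v$ at the rate $O(2^{-d/q_0})$. If $v\ne0$, one of these limits gives a Farkas certificate of infeasibility for (P) or (D).*

*Proof* The anchor is regular by Theorem 1. For (i), inequality (5) with $z'=z^*$ gives the distance estimate, so $(x,y,s)$ is bounded in $d$. Equation (4) bounds both infeasibilities by $O(2^{-d})$. The gap equals
$$\nu\hat\mu+\langle\mathcal Ax-b,y\rangle-\langle\mathcal A^*y+s-c,x\rangle=O(2^{-d}).$$

The rate in (ii) follows from the orthogonality in (4). The certificate property is known [3], and we include the short argument. Put $\bar s=\mathcal Pv$ and $\bar x=-(\mathcal I-\mathcal P)v$. Letting $z$ range over $\mathcal K$ in (18) shows that $\bar s\in\mathcal K^*$. Letting it range over $-\mathcal K^*$ shows that $\bar x\in\mathcal K$. Taking $z=0$ gives
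$$\langle\mathcal A^\dagger b,\bar s\rangle+\gamma\langle c,\bar x\rangle\le-\|v\|^2.$$
If $v\ne0$, one of the two terms is negative. Since $\bar s$ lies in the range of $\mathcal A^*$ and $\mathcal A\bar x=0$, this certifies infeasibility of (P) or (D), respectively. ∎

## 5 The role of the signed weights

### 5.1 Convex combinations do not suffice

Consider the semialgebraic nonexpansive mapping $T(z)=z/(1+|z|)$ on $\mathbb R$, with $z^0=1$. Let a method choose $z^{k+1}$ anywhere in the convex hull of $\{z^j,T(z^j):j\le k\}$. This includes Krasnosel'skii–Mann and Halpern iterations with arbitrary restarts and ergodic averaging. Since $T$ is increasing and $T(1/j)=1/(j+1)$, induction gives
$$z^k\ge\frac1{k+1},\qquad z^k-T(z^k)\ge\frac1{(k+1)(k+2)}.$$
No such method converges linearly.

On the other hand, solving (8) near $r=0$ gives
$$\Xi(t^2,r)=\tfrac12\Big(t^2r+t\sqrt{t^2r^2+4(1+r)}\Big).$$
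The anchor is regular with index $2$. Algorithm 1 therefore converges linearly with $\ell=1$, $q=2$ and any sufficiently large $L$.

### 5.2 Inexact evaluations

The weights can be exponentially large in $d$, but the required precision grows only linearly. Suppose that every step of (7) is computed with absolute error at most $\eta$. By nonexpansiveness, $z^k$ changes by at most $k\eta$. By Lemma 3, the output changes by at most $k_N2^{d+8N}\eta$. The choice
$$\eta=2^{-(24q+3)d}/k_N$$
makes this at most $4^{-d}$, which preserves Theorem 4. Thus $O(qd+\log k_N)$ correct binary places per step suffice.

## 6 Conclusions

Failure of an error bound does not prevent linear convergence of a splitting method with a fixed metric. For conic programs over pointed hyperbolicity cones with a KKT point, a prescribed linear combination of $O(\log(1/\varepsilon))$ anchored barrier DRS iterates has KKT error $\varepsilon$. The same mechanism works for any semialgebraic nonexpansive mapping from almost every anchor.

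These results are consistent with the worst-case $\Omega(1/k)$ residual bound for nonexpansive mappings [24], because the hard mapping there depends on $k$, whereas our constants depend on the mapping. It remains open to bound $q_0$ and $1/\bar\mu$ for structured classes of SDP, and to treat the exponential cone, which is not semialgebraic.
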